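# Error, perturbation and pivoting bounds for absolute value equations without regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available error bounds for the absolute value equation $Ax-|Bx|=b$ require regularity: $A-DB$ must be nonsingular for every diagonal $D$ with entries in $[-1,1]$. We show that, contrary to a criterion in use, unique solvability does not imply regularity when the nonzero rows of $B$ are dependent. The optimal constants of the two-sided error bound are nevertheless finite, and we ask whether their product $\kappa$ controls the cost of solving the equation. Our main result is that a randomized pivoting method solves every uniquely solvable equation exactly in $n^{O(\log 3\kappa)}$ expected pivots. This is polynomial for bounded $\kappa$ and quasi-polynomial for polynomial $\kappa$. For $Ax-B|x|=b$ the same method needs at most $17n^{7/2}\kappa^2$ expected pivots. We also give perturbation bounds and an application to inverting networks with one hidden layer.

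## 1 Introduction

We study the two generalized absolute value equations (AVEs)
$$Ax-B|x|=b \tag{1.1}$$
and
$$Ax-|Bx|=b, \tag{1.2}$$
with $A,B\in\mathbb R^{n\times n}$. They are due to Rohn [2] and Wu [3], respectively. An equation is *uniquely solvable* if it has exactly one solution for every $b$. Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$. The equation is *regular* if $A-BD$ (for (1.1)) or $A-DB$ (for (1.2)) is nonsingular for all $D\in\mathcal D$.

For (1.1) the two notions coincide [4], and they correspond to the linear complementarity problem (LCP) with a $P$-matrix. Zamani and Hladík [5] gave error bounds for $B=I$. Wu and Li [1] treated both types in parallel. For (1.2), with solution $x^*$ and residual $r(x)$, they obtained
$$\frac{\|r(x)\|}{\underline\beta}\le\|x-x^*\|\le\overline\beta\,\|r(x)\|,\qquad \underline\beta=\max_{D\in\mathcal D}\|A-DB\|,\quad \overline\beta=\max_{D\in\mathcal D}\|(A-DB)^{-1}\|. \tag{1.3}$$
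They quote from [3] the criterion that (1.2) is uniquely solvable if and only if it is regular. This is correct for nonsingular $B$ (see also [6]), but not in general. For
$$A=I,\qquad B=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}, \tag{1.4}$$
the unique solution is $x=b+|b_1-b_2|(1,1)^T$, while $\det(A-DB)=1-d_1+d_2$ takes both signs. Thus $\overline\beta=\infty$, although error and residual agree within a factor $1+\sqrt2$.

Every uniquely solvable AVE has finite optimal constants in place of $\underline\beta$ and $\overline\beta$. Their product $\kappa$ is its condition number. This leads to our question:

> Does a moderate $\kappa$ make (1.2) easy to solve even when regularity fails?

The complexity results that we know do not answer it. Iterations for (1.2) are analysed under norm conditions [7, 8], and the sign-flipping bounds of Chen and Xia [9] assume a contraction. The interior point bounds of Ma, Végh and Vladu [10] need a sufficient matrix, whereas the LCP associated with (1.4) has a negative principal minor. Katzenelson's path-following method [11, 12] solves any bijective piecewise linear system, but its general bound is the number of linear pieces, which can be exponential in $n$. See [13] for other solvers of such systems.

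Polynomial bounds on expected numbers of pivots are known for random or perturbed linear programs [14, 15]. Closest to our method is the work of Dadush and Hähnle [16], who keep the instance fixed and randomize the path. They need each cone of the underlying fan to be wide. Our cones can be arbitrarily thin even when $\kappa$ is bounded.

This paper makes the following contributions.

- We determine the matrices $B$ for which the above criterion is valid, and give error and perturbation bounds that hold without it.
- We prove that Katzenelson's method, run along two parallel random rays, takes $n^{O(\log3\kappa)}$ expected pivots on every uniquely solvable equation (1.2). To our knowledge, this is the first subexponential bound in terms of $n$ and $\kappa$ for this class. The main step is an estimate of how much volume the inverse map can place near a hyperplane.
- We deduce a quasi-polynomial bound for inverting any polynomially conditioned bijective network with one hidden layer.

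Sections 2 and 3 treat error and perturbation bounds. Section 4 proves the pivoting bound. Section 5 gives the application, Section 6 gives examples, and Section 7 concludes.

Throughout, $n\ge2$, norms are Euclidean, $\log$ is the natural logarithm, and $\sigma_j$ is the $j$th largest singular value. We use Weyl's inequalities: $\sigma_j(X+Y)\le\sigma_j(X)+\|Y\|$, and $\sigma_{j+1}(X+Y)\le\sigma_j(X)$ if $Y$ has rank at most one. If $\varphi$ is increasing and concave on $[0,\infty)$, then $M\mapsto\operatorname{tr}\varphi(M)$ is increasing and concave on positive semidefinite matrices [17].

## 2 Error bound

### 2.1 Optimal constants

Both equations have the form $G(x)=b$ with
$$G(x)=Ax-W|Vx+c|,\qquad W\in\mathbb R^{n\times m},\quad V\in\mathbb R^{m\times n}. \tag{2.1}$$
Here $c=0$, and $(W,V)$ is $(B,I)$ or $(I,B)$. Zero rows of $V$ contribute only a constant and are deleted. Let $v_i^T$ be the remaining rows, and put $H_i=\{x:v_i^Tx+c_i=0\}$.

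The components of the complement of $\bigcup H_i$ are the *cells*. On a cell, $G$ is affine with Jacobian $J=A-WDV$, where $D$ contains the signs of $Vx+c$. Let $\mathcal J$ be the set of these Jacobians.

The next lemma is classical for piecewise affine maps; see [18].

**Lemma 2.1.** *If $G$ is injective, then it is bijective, and the matrices in $\mathcal J$ have nonzero determinants of one sign. The least Lipschitz constants of $G$ and $G^{-1}$ are*
$$L=\max_{J\in\mathcal J}\|J\|,\qquad K=\max_{J\in\mathcal J}\|J^{-1}\|.$$

*Proof.* Injectivity on a cell makes its Jacobian nonsingular. The image of $G$ is a finite union of polyhedra, hence closed, and it is open by invariance of domain. Two cells with a common facet have images on opposite sides of the image of that facet, so their determinants have the same sign. Any two cells are linked by a chain of such pairs.

Cutting a segment into parts on which $G$, or $G^{-1}$, is affine gives the Lipschitz bounds. Pairs of points in one cell show that they are optimal. $\square$

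Taking one of the two points to be $x^*$ gives the error bound.

**Theorem 2.1.** *Let $G$ be bijective, $G(x^*)=b$ and $r(x)=G(x)-b$. Then*
$$\frac1L\|r(x)\|\le\|x-x^*\|\le K\|r(x)\|\qquad\text{for all }x,$$
*and neither constant can be improved uniformly in $b$.*

We define
$$\kappa=K\max\{L,\ \|W\|\,\|V\|\}. \tag{2.2}$$
For both (1.1) and (1.2), $\kappa=KL$. Indeed, $\|B\|\le L$ follows in the first case from $A\pm B\in\mathcal J$, and in the second from $2|Bx|=-G(x)-G(-x)$. For (1.2) we therefore have $\kappa\le\underline\beta\,\overline\beta$.

### 2.2 Comparison with regularity

A regular equation (1.2) is uniquely solvable by Lemma 2.1, since $G(x)-G(y)=(A-DB)(x-y)$ for some $D\in\mathcal D$. The converse depends on $B$ as follows.

**Theorem 2.2.** *Fix $B$. Unique solvability of (1.2) implies regularity for every $A$ if and only if the nonzero rows of $B$ are linearly independent.*

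*Proof.* If these rows are independent, every choice of their signs occurs on a cell. By Lemma 2.1, $\det(A-DB)$ has one sign at all vertices of $\mathcal D$. It is affine in each $d_i$, so it has no zero in $\mathcal D$.

Otherwise, choose $z\ne0$, supported on the nonzero rows, with $z^TB=0$. No cell has $d_i=\operatorname{sgn}z_i$ throughout the support of $z$, because this would give $z^TBx>0$. We can therefore scale $z$ so that
$$\sum_i z_id_i<1\ \text{ on every cell},\qquad \sum_i|z_i|>1 .$$
Choose $w$ with $(Bw)_i\ne0$ for every nonzero row. Put $\mu_i=z_i/(Bw)_i$ for these rows and $\mu_i=0$ for the others.

The map $x\mapsto x-w\mu^T|Bx|$ sends each line parallel to $w$ to itself, with slopes $1-\sum z_id_i>0$. It is thus bijective, and its inverse is Lipschitz. Hence $x\mapsto x-Q|Bx|$ is injective, and so bijective, for all $Q$ near $w\mu^T$.

For $D_0=\operatorname{diag}(\operatorname{sgn}z)$ we have $\det(I-w\mu^TD_0B)=1-\sum|z_i|<0$. Choose a nonsingular $Q$ near $w\mu^T$ with $\det(I-QD_0B)<0$, and put $A=Q^{-1}$. Then (1.2) is uniquely solvable, but $A-sD_0B$ is singular for some $s\in(0,1)$. $\square$

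## 3 Perturbation bound

Consider the perturbed equation
$$(A+\Delta A)y-|(B+\Delta B)y|=b+\Delta b, \tag{3.1}$$
and put $\varepsilon=\|\Delta A\|+\|\Delta B\|$. The constant $K$ governs the accuracy of its solutions, while $\overline\beta$ governs their uniqueness.

**Theorem 3.1.** *Let (1.2) be uniquely solvable, with solution $x^*$ for a given $b\neq0$.*

1. *If $K\varepsilon<1$, then (3.1) is solvable, and every solution $y$ satisfies*
$$\frac{\|y-x^*\|}{\|x^*\|}\le\frac{\kappa}{1-K\varepsilon}\left(\frac{\|\Delta b\|}{\|b\|}+\frac{\varepsilon}{L}\right).$$
2. *With $\Delta B=0$, the least $\varepsilon$ that can destroy unique solvability is $1/K$.*
3. *With $\Delta B$ unrestricted, the infimum of such $\varepsilon$ is $1/\overline\beta$, which is zero if (1.2) is not regular.*

*Proof.* Write (3.1) as $y=G^{-1}(b+\Delta b-E(y))$, where $E$ is continuous and $\|E(y)\|\le\varepsilon\|y\|$. If $K\varepsilon<1$, the right side maps a large ball into itself, so Brouwer's theorem gives a solution. Every solution satisfies $\|y-x^*\|\le K(\|\Delta b\|+\varepsilon\|y\|)$. Together with $\|b\|\le L\|x^*\|$, this proves part 1.

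If $\Delta B=0$ and $K\varepsilon<1$, the right side is a contraction. On the other hand, a perturbation of $A$ of norm $1/K$ makes some member of $\mathcal J$ singular. This proves part 2.

If $\varepsilon<1/\overline\beta$, then (3.1) is regular. Conversely, choose $D\in\mathcal D$ and $E_0$ with $\|E_0\|=1/\overline\beta$ such that $A+E_0-DB$ is singular. Take an arbitrarily small $\Delta B$ with $B+\Delta B$ nonsingular, and put $\Delta A=E_0+D\Delta B$. Then (3.1) is not regular, so by Theorem 2.2 it is not uniquely solvable. $\square$

**Remark 3.1.** Part 3 shows that a nonregular equation cannot be made regular by a small perturbation that is guaranteed to preserve unique solvability. We therefore work with the given equation throughout the next section.

## 4 Pivoting bound

In this section $G$ is any bijection of the form (2.1). We multiply $G$ and $b$ by $K$, and move a positive factor between $W$ and $(V,c)$. This does not change the cells, and it allows us to assume that
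$$\|x-x'\|\le\|G(x)-G(x')\|\le\kappa\|x-x'\|,\qquad\|W\|\le1,\qquad\|V\|\le\kappa. \tag{4.1}$$

### 4.1 Framework of pivoting bounds

**Algorithm 4.1.**

1. Choose $x^0$ in a cell and put $y^0=G(x^0)$. Draw $g$ uniformly from the unit sphere.
2. Follow $G^{-1}(y^0+tg)$ from cell to cell as $t$ increases from $0$ to $\infty$.
3. Starting in the last cell reached, follow $G^{-1}(b+tg)$ as $t$ decreases from $\infty$ to $0$. Return the endpoint.

Within a cell the path is affine in $t$, and a ratio test finds the next hyperplane. A *pivot* reverses the signs of the rows defining that hyperplane. This changes $J$ by a matrix of rank at most one, so a pivot costs $O(n^2+mn)$ arithmetic operations. We assume exact arithmetic. The algorithm does not use $\kappa$.

With probability one, $g$ is parallel to none of the finitely many hyperplanes that carry the images of facets. Also, for $t>0$, both rays miss the images of all faces of codimension two. Each pivot therefore enters the neighbouring cell. For large $t$, the segment from $y^0+tg$ to $b+tg$ misses all those hyperplanes, so Step 3 starts in the correct cell. Thus the algorithm returns $x^*=G^{-1}(b)$.

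Put $\chi(x)=|\det J(x)|$. For each hyperplane $H$ among the $H_i$, fix a unit normal $u$, and define $\chi$ almost everywhere on $H$ as its limit from the side $u$. Let $\Gamma$ be the least constant such that
$$\int_Hf\chi\le\lambda\,\Gamma\int_{\mathbb R^n}f\chi \tag{4.2}$$
for every such $H$, every $\lambda>0$, and every positive integrable $f$ whose logarithm is $\lambda$-Lipschitz. Integrals over $H$ use $(n-1)$-dimensional measure.

**Theorem 4.1.** *For every $b$ and $x^0$, the expected number of pivots of Algorithm 4.1 is at most $17m^2n^{3/2}\kappa^2\Gamma$.*

*Proof.* Fix $H$, and let $N_H$ be the number of times that $G^{-1}(b+tg)$, $t>0$, crosses it. Put $R(x)=\|G(x)-b\|$, and let $\omega$ be the area of the unit sphere.

Apply (4.2) to $f=e^{-nR(x)/s}$ with $\lambda=n\kappa/s$. The change of variables $y=G(x)$ gives $\int f\chi=\omega(n-1)!\,(s/n)^n$. Since $n!\le e\sqrt n\,(n/e)^n$,
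$$F(s):=\int_{H\cap\{R\le s\}}\chi\ \le\ e^n\int_H f\chi\ \le\ e\sqrt n\,\kappa\Gamma\omega\,s^{n-1}. \tag{4.3}$$

Consider a cell on the side $u$ with a facet $\Phi\subset H$. On its closure, write $G(x)-b=J(x-\hat x)$. The cone with apex $\hat x$ over an area element $dx$ of $\Phi$ has volume $\operatorname{dist}(\hat x,H)\,dx/n$. Its image under $x\mapsto J(x-\hat x)$ has volume $R(x)^n\,d\Omega/n$, where $d\Omega$ is its solid angle. Hence the ray meets $G(\Phi)$ with probability
$$\frac1\omega\int_\Phi\frac{\chi(x)\operatorname{dist}(\hat x,H)}{R(x)^n}\,dx. \tag{4.4}$$

Let $\eta_j=\operatorname{dist}(x^*,H_j)$, and let $D$ be the sign matrix of the cell. Then
$$J(\hat x-x^*)=-W\big(|Vx^*+c|-D(Vx^*+c)\big).$$
The $j$th entry in the outer parentheses vanishes unless $H_j$ separates $x^*$ from the cell. In that case it is at most $2\kappa\eta_j$, and $\eta_j\le\|x-x^*\|\le R(x)$ for $x\in\Phi$. Also $\operatorname{dist}(x^*,H)\le R(x)$. By (4.1),
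$$\operatorname{dist}(\hat x,H)\le3\kappa\sum_{j:\ \eta_j\le R(x)}\eta_j .$$
Summing (4.4) over the facets, and using $R^{-n}=n\int_R^\infty s^{-n-1}ds$ and (4.3), we obtain
$$\mathbb EN_H\le\frac{3\kappa}{\omega}\sum_{j:\ \eta_j>0}\eta_j\,n\int_{\eta_j}^\infty F(s)s^{-n-1}\,ds\le3e\,m\,n^{3/2}\kappa^2\Gamma .$$
The same bound holds with $y^0$ in place of $b$. There are two rays and at most $m$ hyperplanes, and $6e<17$. $\square$

### 4.2 Estimation of $\Gamma$

#### 4.2.1 Case I: equation (1.1)

Here the hyperplanes are the coordinate hyperplanes. For almost every $x\in H$, we have $\chi(x+su)=\chi(x)$ for all $s>0$. Therefore
$$\int_{\mathbb R^n}f\chi\ge\int_0^\infty e^{-\lambda s}ds\int_Hf\chi,$$
and $\Gamma\le1$. Theorem 4.1 gives the following bound.

**Theorem 4.2.** *For a uniquely solvable equation (1.1), Algorithm 4.1 makes at most $17n^{7/2}\kappa^2$ pivots in expectation.*

#### 4.2.2 Case II: the general equation

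When the rows of $V$ are dependent, leaving one hyperplane can force us to cross many others. The immediate bound $1\le\chi\le\kappa^n$ gives only $\Gamma\le\kappa^n$.

The idea of the improvement is as follows. Hyperplanes of total rank $k$ can change $\chi$ by a factor of at most $\kappa^k$. Moving closer by a factor $\theta$ to $k/2$ transversal hyperplanes loses a factor of about $\theta^{k/2}$ in volume. So each reduction of the scale by a fixed power of $\kappa$ should halve the rank of the hyperplanes near a typical point. To allow for nearly dependent rows, the proof replaces rank by a trace function.

Fix $H,u,f,\lambda$ as in (4.2), and put
$$\ell=\log(3\kappa)>1,\qquad\varphi(s)=\log(1+2\sqrt s),\qquad p_i=(I-uu^T)v_i .$$
The function $\varphi$ is increasing and concave. For $0\le s\le\kappa^2$ it satisfies $s/\kappa^2\le\varphi(s)\le\ell$.

**Lemma 4.1.** *Let $\chi$ and $\chi'$ be the absolute determinants on two cells whose signs differ on the index set $S$. Then*
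$$\log\frac\chi{\chi'}\le\ell+\operatorname{tr}\varphi\Big(\sum_{i\in S}p_ip_i^T\Big).$$

*Proof.* Let $V_S$ consist of the rows indexed by $S$. By (4.1), $JJ'^{-1}=I+X$ with $\sigma_j(X)\le2\sigma_j(V_S)$. Hence $\chi/\chi'\le\prod_j(1+2\sigma_j(V_S))$. The first factor is at most $3\kappa$. For the others, use $\sigma_{j+1}(V_S)\le\sigma_j(V_S(I-uu^T))$. $\square$

Let $x$ be a random point of $H$ with density $q$ proportional to $f\chi$. For $p_i\ne0$, put $a_i(x)=(v_i^Tx+c_i)/\|p_i\|$. This is an affine function on $H$ with a gradient of length one. Define
$$M_\rho(x)=\sum_{i:\ p_i\ne0}e^{-|a_i(x)|/\rho}\,p_ip_i^T,\qquad\Psi(\rho)=\mathbb E\operatorname{tr}\varphi(M_\rho(x)),\qquad\rho_0=\frac1{\lambda\sqrt n}.$$
The eigenvalues of $M_\rho$ lie in $[0,\kappa^2]$, so $\Psi\le n\ell$. The next lemma compares two scales.

**Lemma 4.2.** *Let $\tau\ge1$, $\theta=1/(8\tau\kappa^2)$ and $0<\rho\le\rho_0$. Then*
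$$\mathbb E\log\det\big(I+\tau M_{\theta\rho}(x)\big)\le6\big(\Psi(\rho)+\ell\big).$$

*Proof.* Let $\zeta$ be a standard Gaussian vector in $u^\perp$, independent of $x$, and put $x'=x+\rho\zeta$. Given $x$, each $(a_i(x')-a_i(x))/\rho$ is distributed as a standard normal variable $N$. Define
$$\xi_i=e^{-|a_i(x)-a_i(x')|/\rho},\qquad Z(x,x')=\det\Big(I+\tau\sum_i\xi_i\,e^{-|a_i(x)|/(\theta\rho)}p_ip_i^T\Big).$$
For fixed $y\in H$, let $\bar Z(y)=\mathbb E_\zeta Z(y+\rho\zeta,y)$.

*Step 1: a lower bound for $Z$.* For any vectors $z_i$ and numbers $\xi_i\in[0,1]$,
$$\log\Big(1+\xi_iz_i^T\Big(I+\sum_{j<i}\xi_jz_jz_j^T\Big)^{-1}z_i\Big)\ge\xi_i\log\Big(1+z_i^T\Big(I+\sum_{j<i}z_jz_j^T\Big)^{-1}z_i\Big).$$
Take $z_i=\sqrt\tau\,e^{-|a_i(x)|/(2\theta\rho)}p_i$. By the matrix determinant lemma, the left sides sum to $\log Z$. The logarithms on the right depend only on $x$, and they sum to $\log\det(I+\tau M_{\theta\rho}(x))$. Since $\mathbb E[\xi_i\mid x]\ge e^{-\mathbb E|N|}\ge1/3$,
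$$\mathbb E\log\det(I+\tau M_{\theta\rho}(x))\le3\,\mathbb E\log Z. \tag{4.5}$$

*Step 2: an upper bound for $\bar Z$.* The triangle inequality and $\theta\le1/2$ give
$$\xi_i\,e^{-|a_i(x)|/(\theta\rho)}\le e^{-|a_i(x')|/\rho}\,e^{-|a_i(x)|/(2\theta\rho)}. \tag{4.6}$$
For an index set $T$, let $\gamma_T\in[0,1]$ be the Gram determinant of the unit vectors $p_i/\|p_i\|$, $i\in T$. Suppose that $\gamma_T>0$. For fixed $y$, the vector $(a_i(y+\rho\zeta))_{i\in T}$ has density at most $(\sqrt{2\pi}\rho)^{-|T|}\gamma_T^{-1/2}$. Since $\int e^{-|a|/(2\theta\rho)}da=4\theta\rho$,
$$\mathbb E_\zeta\prod_{i\in T}e^{-|a_i(y+\rho\zeta)|/(2\theta\rho)}\le(2\theta)^{|T|}\gamma_T^{-1/2}.$$
Expanding $Z$ by the Cauchy–Binet formula and using (4.6), we get
$$\bar Z(y)\le\sum_T\gamma_T^{1/2}\prod_{i\in T}\Big(2\tau\theta\|p_i\|^2e^{-|a_i(y)|/\rho}\Big)\le\exp\big(2\tau\theta\operatorname{tr}M_\rho(y)\big).$$
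Now $\mathbb Ee^{|N|}\le4$, so $\mathbb E[\operatorname{tr}M_\rho(x')\mid x]\le4\operatorname{tr}M_\rho(x)$. Using $s\le\kappa^2\varphi(s)$,
$$\mathbb E\log\bar Z(x')\le8\tau\theta\kappa^2\,\Psi(\rho)=\Psi(\rho). \tag{4.7}$$

*Step 3: change of measure.* This is the Gibbs variational inequality in our setting. The Gaussian kernel is symmetric, so integrating first over $x$ gives
$$\mathbb E\left[\frac{q(x')}{q(x)}\,\frac{Z(x,x')}{\bar Z(x')}\right]=1 .$$
By Jensen's inequality,
$$\mathbb E\log Z\le\mathbb E\log\bar Z(x')+\mathbb E\log\frac{f(x)}{f(x')}+\mathbb E\log\frac{\chi(x)}{\chi(x')}. \tag{4.8}$$
The middle term is at most $\lambda\rho\sqrt n\le1$. Given $x$, the function $a_i$ changes sign between $x$ and $x'$ with probability
$$\mathbb P\big(N>|a_i(x)|/\rho\big)\le e^{-|a_i(x)|/\rho}.$$
By Lemma 4.1 and the monotonicity and concavity of $\operatorname{tr}\varphi$, the last term of (4.8) is at most $\ell+\Psi(\rho)$. Combining (4.5), (4.7) and (4.8) gives the bound $3(2\Psi(\rho)+\ell+1)$, which proves the lemma. $\square$

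Iterating this comparison gives a scale at which $\Psi$ no longer grows with the dimension.

**Lemma 4.3.** *There is a $\rho_2$ with*
$$\frac{\rho_0}{4n^2(3\kappa)^{200}n^{200\ell}}\le\rho_2\le\rho_0,\qquad\Psi(\rho_2)\le5\ell .$$

*Proof.* Put $k=\lceil\log_2n\rceil$ and $\tau_j=4^j(3\kappa)^{198}$. For $0\le s\le\kappa^2$,
$$\varphi(s)\le\frac2n+\frac4{198}\sum_{j=0}^k2^{-j}\log(1+\tau_js). \tag{4.9}$$
Indeed, if $s\ge1$, the term $j=0$ contributes at least $4\ell$. If $4^{-j}\le s<4^{1-j}$ with $1\le j\le k$, the $j$th term contributes at least $4\cdot2^{-j}\ge2\sqrt s$. If $s<4^{-k}$, then $\varphi(s)\le2/n$.

Let $\Theta=8\kappa^2\tau_0\le(3\kappa)^{200}$ and $\rho_1=\rho_0/(4^k\Theta)$. For $\rho\le\rho_1$, apply (4.9) to the eigenvalues of $M_\rho$, and then apply Lemma 4.2 at the scales $4^j\Theta\rho\le\rho_0$. This yields
$$\Psi(\rho)\le2+\frac{24}{198}\sum_{j=0}^k2^{-j}\big(\Psi(4^j\Theta\rho)+\ell\big). \tag{4.10}$$

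Put $\alpha=1/(200\ell)$. We claim that
$$\Psi(\rho)\le4\ell+n\ell\,(\rho/\rho_1)^\alpha\qquad\text{for all }\rho>0 .$$
For $\rho\ge\rho_1$ this follows from $\Psi\le n\ell$. For smaller $\rho$, use induction on $\lceil\log_2(\rho_1/\rho)\rceil$, since all scales on the right of (4.10) exceed $2\rho$. We have $\Theta^\alpha\le e$ and $\sum_j2^{-j}4^{j\alpha}\le3$. Thus
$$\Psi(\rho)\le2+\frac{240}{198}\,\ell+\frac{72e}{198}\,n\ell\,(\rho/\rho_1)^\alpha .$$
Since $\ell>1$ and $72e<198$, the claim follows. Take $\rho_2=\rho_1n^{-200\ell}$, and note that $4^k\le4n^2$. $\square$

**Theorem 4.3.** *For every bijection (2.1),*
$$\Gamma\le4\sqrt m\;n^{7/2}\,(3\kappa)^{215}\,n^{200\log(3\kappa)} .$$

*Proof.* Put $\delta=\rho_2/(\kappa n\sqrt m)$, and let $0<s\le\delta$. Let $S$ be the set of indices whose signs differ at $x\in H$, approached from the side $u$, and at $x+su$. For $i\in S$ we have $|v_i^Tx+c_i|\le\kappa\delta$. Hence either $\|p_i\|<1/(n\sqrt m)$ or $|a_i(x)|\le\rho_2$. It follows that
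$$\sum_{i\in S}p_ip_i^T\preceq e\,M_{\rho_2}(x)+n^{-2}I .$$
The scalar inequality $\varphi(ez+n^{-2})\le2\varphi(z)+2/n$, Lemmas 4.1 and 4.3, and $\lambda\delta\le1$ now give
$$\mathbb E\log\frac{(f\chi)(x)}{(f\chi)(x+su)}\le1+\ell+2\Psi(\rho_2)+2\le14\ell .$$
By Jensen's inequality, for almost every $s\in(0,\delta)$,
$$\int_H(f\chi)(x+su)\,dx\ge e^{-14\ell}\int_Hf\chi .$$
Integrating over $s$ proves (4.2) with the constant $e^{14\ell}/(\lambda\delta)$. Inserting the values of $\delta$ and $\rho_0$ and the lower bound for $\rho_2$ gives the result. $\square$

Theorems 4.1 and 4.3 together give our main result.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For every bijection (2.1) and every $b$, Algorithm 4.1 returns the exact solution with probability one, after at most*
$$m^{5/2}\,n^{C\log(3\kappa)}$$
*pivots in expectation. In particular, every uniquely solvable equation (1.2), regular or not, is solved in $n^{O(\log3\kappa)}$ expected pivots, where $\kappa$ is the product of the optimal constants in its two-sided error bound.*

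**Remark 4.1.** A nonsingular substitution $x=Qx'$ does not change the sequence of pivots. For (1.2), the bound therefore holds with the infimum of the condition numbers of the pairs $(AQ,BQ)$. No such $Q$ has to be computed.

## 5 An application

A square network with one hidden layer and a linear skip connection is a map
$$\mathcal N(x)=A_0x+W_0\max\{Vx+c,0\}+h$$
from $\mathbb R^n$ to $\mathbb R^n$. Suppose that it has $m$ hidden units and is bijective. Let $\kappa_0$ be the product of the Lipschitz constants of $\mathcal N$ and $\mathcal N^{-1}$.

**Theorem 5.1.** *For every $b$, the point $\mathcal N^{-1}(b)$ can be computed exactly in $(3m\kappa_0)^{O(\log n)}$ expected arithmetic operations.*

*Proof.* Using $\max\{s,0\}=(s+|s|)/2$, write $\mathcal N$ in the form (2.1) plus a constant. Merge the units that define the same hyperplane, and delete those that then have zero output weight.

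Across $H_i$ the Jacobian changes by $\pm2w_iv_i^T$, where $w_i$ is the $i$th column of $W$. Thus $\|w_i\|\,\|v_i\|\le L$. Rescale each unit so that $\|w_i\|=\|v_i\|$. Then $\|W\|\,\|V\|\le mL$, so $\kappa\le m\kappa_0$ by (2.2). Now apply Theorem 4.4. $\square$

No contraction or monotonicity assumption is made on the network. If $c=0$, the equation $G(x)=b$ is also equivalent to
$$Ax-Wz=b,\qquad z-|Vx|=0 .$$
This system has the form (1.2), of order $n+m$, and it is uniquely solvable exactly when $G$ is bijective. Thus allowing singular $B$ in (1.2) covers all bijective networks of this kind without biases.

## 6 Examples

Both examples can be checked by hand.

**Example 6.1.** For (1.4), the Jacobians are $I\pm B$. Hence $K=L=1+\sqrt2$ and $\kappa=3+2\sqrt2$. By Theorem 3.1, unique solvability survives every change of $A$ of norm less than $\sqrt2-1$. In contrast, replace $B$ by
$$\begin{pmatrix}1&-1+\epsilon\\1&-1-\epsilon\end{pmatrix},\qquad0<\epsilon<\tfrac13 .$$
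For $b=(1,1)^T$, the new equation has the three solutions
$$\frac{(1,1)^T}{1-\epsilon},\qquad\frac{(1+2\epsilon,\,1)^T}{1-\epsilon},\qquad\frac{(1-2\epsilon,\,1)^T}{1-3\epsilon}.$$
All three tend to the original solution as $\epsilon\to0$, as Theorem 3.1 requires.

**Example 6.2.** The pivoting bound fails for a fixed direction $g$. Let
$$G(x)_1=x_1,\qquad G(x)_{j+1}=x_{j+1}-\tfrac12|x_j|\quad(1\le j<n).$$
This map is of both types, and $\kappa\le3$. Take $b_j=-4^{1-j}$ and $g=(1,0,\dots,0)^T$. Along the path,
$$x_1=t-1,\qquad x_{j+1}=\tfrac12|x_j|-4^{-j}.$$
As $t$ runs through $[0,2]$, the coordinate $x_j$ traverses $[-4^{1-j},4^{1-j}]$ exactly $2^{j-1}$ times. The path therefore has at least $2^{n-1}$ linear pieces. For a random direction, Theorem 4.2 bounds the expected number of pivots by $153\,n^{7/2}$.

## 7 Conclusion

For $Ax-|Bx|=b$, unique solvability is weaker than regularity exactly for those $B$ whose nonzero rows are dependent. The optimal error constants remain finite, and their product $\kappa$ bounds both the sensitivity of the solution and the cost of finding it. The expected cost is polynomial in $n$ for each fixed $\kappa$, and quasi-polynomial when $\kappa$ is polynomial in $n$.

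We have not optimized the exponent, and its present constant is too large to predict practical performance. We do not know whether the factor $\log\kappa$ in the exponent is necessary for (1.2). Since $\kappa$ can be exponential in the input length, the results do not give a polynomial algorithm for the $P$-matrix LCP.
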